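\documentclass[12pt]{amsart}
\usepackage[text={6.5in,9in},centering]{geometry}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\VDG}{V^{\rm DG}}
\newcommand{\VCR}{V^{\rm CR}}
\newcommand{\eps}{\bm{\varepsilon}}
\newcommand{\Aff}{\mathbb{A}}
\newcommand{\Lie}{\mathfrak{g}}
\newcommand{\PE}{\mathcal{P}^0_E}
\newcommand{\jump}[1]{\lbrack\!\lbrack #1\rbrack\!\rbrack}
\newcommand{\avg}[1]{\{\!\!\{#1\}\!\!\}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\rot}{rot}
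\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dev}{dev}

\title[Optimal meshes for reduced integration in elasticity]{Optimal meshes for
the reduced integration interior penalty method in linear elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how stable the piecewise linear interior penalty method with reduced
integration can be made by the choice of the mesh, for the pure displacement
problem of linear elasticity. On every quasi-uniform simplicial mesh in dimension
$d=2,3$, the Korn constant of the Crouzeix--Raviart space is at least of order
$h^{-1/d}$, and the condition number of the fully integrated form relative to the
reduced one is at least of order $h^{-2/d}$. For $d=2$ these bounds are sharp:
every Lipschitz polygon has quasi-uniform triangulations with Korn constant
$O(h^{-1/2})$, while periodic meshes give at least order $h^{-1}$. If the polygon
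is convex, the reduced method and the unstabilized Crouzeix--Raviart method
converge on these triangulations without locking, with order $1/2$ in the energy
norm and order $1$ in $L^2$. The meshes come from an existence theorem for
macroelements with prescribed linear constraints. Their minimum angle is
independent of $h$, but is not estimated.
\end{abstract}

\maketitle

\section{Introduction}

Nonconforming piecewise linear elements are a standard remedy for volume locking
in linear elasticity. When the energy is written with the symmetric gradient,
they are used with a stabilization, such as the penalty on the jumps introduced
by Hansbo and Larson \cite{HL}. If the penalty is integrated by the midpoint
rule, it vanishes on the Crouzeix--Raviart space. Following Ayuso de Dios,
Georgiev, Kraus and Zikatanov \cite{AGKZ}, we call the fully integrated interior
penalty method {\bf IP-1} and the reduced one {\bf IP-0}. The second is attractive
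because it decouples into an unstabilized Crouzeix--Raviart problem and a well
conditioned problem on a complementary space. For scalar equations the two
methods are spectrally equivalent \cite{AZ}.

For elasticity, the comparison depends on the constant in the discrete Korn
inequality for the Crouzeix--Raviart space. With traction conditions the
inequality is false \cite{Falk}. With displacement conditions it is known not to
hold uniformly in general; see \cite{FM,Arnold} and, closest to our subject, the
work of Knobloch \cite{K1,K2}, who concludes that convergence of the unstabilized
method cannot be expected. To our knowledge, the negative results for the
displacement problem rest on particular meshes. A dimension count does not
exclude better ones, since the discrete strains slightly outnumber the unknowns.
This leads to the question studied here: \emph{how close can {\bf IP-0} be brought
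to {\bf IP-1} by choosing the mesh?}

We first show that no quasi-uniform mesh makes the two methods uniformly
equivalent. In dimension $d=2,3$ their relative condition number is at least of
order $h^{-2/d}$, and equivalence cannot be restored without penalizing the full
jump on a fixed proportion of the faces (Theorem~\ref{thm:lower}). In particular,
the equivalence asserted in Lemma~2.2 of the arXiv version of \cite{AGKZ} fails on
every quasi-uniform family. The argument given there rewrites the volume term by
an identity for conforming fields, and so concerns a different form. The block
preconditioner for {\bf IP-1} in \cite[Theorem~4.3]{AGKZ} does not depend on that
lemma.

Our main result is that the bound is attained in two dimensions
(Theorem~\ref{thm:main}). The smallest Korn constant that a quasi-uniform family
can have is of exact order $h^{-1/2}$, whereas periodic meshes cannot do better
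than $h^{-1}$. The difference decides whether the standard error estimate gives
convergence. On a convex polygon, {\bf IP-0} converges on the new meshes uniformly
in the Lam\'e parameter $\lambda$, with order $1/2$ in energy and order $1$ in
$L^2$ (Theorem~\ref{thm:conv}). No quasi-uniform family gives a better energy
estimate for all $L^2$ loads and all $\lambda$ (Proposition~\ref{prop:rate}). We
also find that $h^{1/2}$ is the best order of the inf-sup constant of the
conforming $P_1$--$P_0$ pair on quasi-uniform triangulations, when the velocity
has no boundary condition and all piecewise constant pressures are kept.

The construction rests on a result of independent interest
(Theorem~\ref{thm:univ}). A triangulation of a polygon imposes linear constraints
on the boundary values of divergence free piecewise linear fields. For star-shaped
polygons with at least twelve vertices, we prove that \emph{every} system of
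constraints that has the right number of equations, includes the vanishing of the
flux, and is satisfied by divergence free affine fields, comes from a
triangulation. We use this freedom to build discrete Cauchy--Riemann systems into
the mesh, on blocks of diameter $h^{1/2}$. Each block needs one extra degree of
freedom, and the boundary has just enough to supply them.

Several ideas are borrowed. The kernel of the discrete strain consists of the
infinitesimal motions of rigid simplices hinged at their face barycenters, which
form a Maxwell framework. Soft modes of such frameworks are studied by counting
and variational arguments in \cite{GH,YDW}. The transport of degrees of freedom
from the boundary was suggested by the topological polarization of Kane and
Lubensky \cite{KL}. The duality with the $P_1$--$P_0$ pair is classical,
cf.~\cite{FM}. We also use the discrete Helmholtz decompositions of \cite{AF,Nic},
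the element of Kouhia and Stenberg \cite{KS}, and the saturation technique for
matrix semigroups from control theory \cite{JK}.

The upper bound is an existence result. We do not estimate the minimum angle of
the meshes and do not propose them for computation. Sharpness for $d=3$ is left
open.

Notation and stability constants are introduced in \S\ref{sec:ip}, and the lower
bounds are proved in \S\ref{sec:lower}. Macroelements are treated in
\S\ref{sec:macro}. In \S\ref{sec:mesh} we assemble them into meshes and analyze
the convergence. Two elementary lemmas are proved in the Appendix.

\section{Interior penalty methods and the discrete Korn inequality}\label{sec:ip}

\subsection{Linear elasticity: problem and notation}
Let $\Omega\subset\R^d$, $d=2,3$, be a bounded connected Lipschitz polygon or
polyhedron. For $\bm f\in[L^2(\Omega)]^d$ we consider
\begin{equation}\label{eq:pde}
-\dv\calC\eps(u)=\bm f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,
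\qquad \calC A=2\mu A+\lambda\operatorname{trace}(A)I,
\end{equation}
where $\eps(u)$ is the symmetric gradient, $\mu>0$ is fixed and
$0\le\lambda<\infty$. The $L^2$ product and norm are $(\cdot,\cdot)$ and
$\|\cdot\|$, and $\dev$ is the trace free part of a matrix. For $d=2$ we set
$\rot v=\partial_1v_2-\partial_2v_1$ and $\curl q=(\partial_2q,-\partial_1q)$.

Let $\Th$ be a conforming shape regular simplicial mesh with largest diameter $h$
and with $n_\partial$ boundary faces. If $\Th$ is quasi-uniform, then
$n_\partial\lesssim h^{1-d}$. The constants in $\lesssim$, $\gtrsim$ and $\simeq$
may depend on $\Omega$, $\mu$, the penalty parameters, the shape regularity and,
where it is assumed, the quasi-uniformity. They do not depend on $h$ or $\lambda$.

\subsection{Interior penalty methods}
Let $\VDG$ be the space of discontinuous piecewise linear vector fields, and let
$\nabla_h$, $\eps_h$ be the elementwise operators. The average $\avg{\cdot}$ and
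the jump $\jump{\cdot}$ on a face $E$ both equal the trace if
$E\subset\partial\Omega$. The mean value on $E$ is $\PE$, the projection onto
piecewise constants is $\Pi_0$, and $|g|_*^2=\sum_Eh_E^{-1}\|g\|_{0,E}^2$. With
$\beta_0=d\lambda+2\mu$ and $\beta_1=2\mu$, the {\bf IP-0} and {\bf IP-1} forms are
the symmetric bilinear forms given by
\begin{align*}
\calA_0(v,v)&=(\calC\eps_h(v),\eps_h(v))
-2\sum_E\int_E\avg{\calC\eps_h(v)n}\cdot\jump{v}
+\alpha_0\beta_0|\PE\jump{v}|_*^2,\\
\calA(v,v)&=\calA_0(v,v)+\alpha_1\beta_1|\jump{v}|_*^2 .
\end{align*}
We fix $\alpha_1>0$, and we fix $\alpha_0$ so large that (see \cite[\S2.4]{AGKZ})
\begin{equation}\label{eq:coer}
\calA_0(v,v)\gtrsim\|\calC^{1/2}\eps_h(v)\|^2+\beta_0|\PE\jump{v}|_*^2
\qquad\forall\,v\in\VDG .
\end{equation}
Then $\calA$ is positive definite.

\noindent{\bf Space splitting.} Let $\VCR\subset\VDG$ be defined by
$\PE\jump{v}=0$ on all faces, and $\calZ\subset\VDG$ by $\PE\avg{z}=0$ on interior
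faces. Then $\VDG=\VCR\oplus\calZ$, and the sum is $\calA_0$-orthogonal
\cite[Proposition~3.1, Lemma~3.2]{AGKZ}. On $\VCR$ only the volume term of
$\calA_0$ remains. A function in $\calZ$ is determined locally by its mean jumps.
Hence scaling gives, for $v\in\VCR$ and $z\in\calZ$,
\begin{equation}\label{eq:scal}
|\jump{v}|_*\lesssim\|\nabla_hv\|,\qquad
h^{-1}\|z\|+\|\nabla_hz\|+|\jump{z}|_*\lesssim|\PE\jump{z}|_* .
\end{equation}

\noindent{\bf Consistency.} For a symmetric tensor field $\sigma$ in $H^1$ and
$v\in\VCR$, put
\[
\calD(\sigma,v):=(\sigma,\eps_h(v))+(\dv\sigma,v)=\sum_E\int_E\sigma n\cdot\jump{v}.
\]
Subtracting the mean of $\sigma$ on each face gives the usual estimate
\begin{equation}\label{eq:cons}
|\calD(\sigma,v)|\lesssim h\|\nabla\sigma\|\,|\jump{v}|_* .
\end{equation}

\subsection{Stability constants}
The relative condition number and the Korn constant are
\[
\kappa_h=\sup_{0\ne v\in\VDG}\frac{\calA(v,v)}{\calA_0(v,v)},\qquad
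K_h=\sup_{0\ne v\in\VCR}\frac{\|\nabla_hv\|}{\|\eps_h(v)\|}.
\]
For $d=2$, let $M_h$ be the least constant such that every piecewise constant $g$
equals $\dv w$ for a continuous piecewise linear field $w$ with
$\|\nabla w\|\le M_h\|g\|$. No boundary condition is imposed on $w$. Thus
$M_h^{-1}$ is the inf-sup constant mentioned in the introduction. All three
constants may be infinite.

\begin{lemma}\label{le:chain}
We have $\kappa_h\lesssim K_h^2$. If $d=2$, then also $K_h^2\le1+2M_h^2$.
\end{lemma}

\begin{proof}
Let $v\in\VCR$ and $z\in\calZ$. By \eqref{eq:coer}, \eqref{eq:scal} and
orthogonality,
\[
\beta_1|\jump{v+z}|_*^2\lesssim K_h^2\calA_0(v,v)+\calA_0(z,z)
\le K_h^2\calA_0(v+z,v+z),
\]
which is the first bound. For the second, choose $w$ with $\dv w=\rot_hv$ and
$\|\nabla w\|\le M_h\|\rot_hv\|$. The matrix $\tau$ with rows $\curl w_1$,
$\curl w_2$ is piecewise constant and $\tau n$ is continuous. Therefore
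\[
0=(\tau,\nabla_hv)=(\tau,\eps_h(v))+\tfrac12\|\rot_hv\|^2,
\]
and $\|\rot_hv\|\le2M_h\|\eps_h(v)\|$. Now use
$|\nabla v|^2=|\eps(v)|^2+\frac12(\rot v)^2$.
\end{proof}

\section{Lower bounds on arbitrary meshes}\label{sec:lower}

Let $\Sigma_h$ be the space of piecewise constant symmetric tensors. If $\Th$ has
$n$ elements, it has $((d+1)n-n_\partial)/2$ interior faces. Hence
\begin{equation}\label{eq:count}
\dim\Sigma_h-\dim\VCR=\tfrac d2\,n_\partial .
\end{equation}
Consequently every large subspace of $\Sigma_h$ contains discrete stresses. We
apply this to approximations of smooth self-equilibrated stresses.

\begin{lemma}\label{le:soft}
There are $c,t_0>0$, independent of $h$ and $\lambda$, such that for $0<t\le t_0$
the inequality $\calA_0(v,v)\le t\calA(v,v)$ holds on a subspace of $\VCR$ of
dimension at least $c\,t^{d/2}h^{-d}-d\,n_\partial$.
\end{lemma}

\begin{proof}
Fix $0\ne\psi_0\in C_0^\infty((0,1)^d)$. Let $\sigma_0$ have the entries
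$\partial_{22}\psi_0$, $-\partial_{12}\psi_0$, $-\partial_{12}\psi_0$,
$\partial_{11}\psi_0$ in its upper left $2\times2$ block and zeros elsewhere. Then
$\dv\sigma_0=0$. Moreover $\dev\sigma_0\ne0$, since a divergence free field $pI$
with compact support vanishes.

For every $H>0$, the domain contains at least $c_0H^{-d}-1$ disjoint cubes of side
$H$. Place a rescaled copy of $\sigma_0$ in each, and let $S$ be their span. For
$\sigma\in S$ we have $\|\nabla\sigma\|\lesssim H^{-1}\|\dev\sigma\|$ and
$\|\sigma-\Pi_0\sigma\|\lesssim h\|\nabla\sigma\|$. So if $h/H$ is small enough,
then $\|\dev\sigma\|\le2\|\dev\Pi_0\sigma\|$, and $\Pi_0$ is injective on $S$. By
\eqref{eq:count}, the space
\[
V=\{v\in\VCR:\ \calC\eps_h(v)\in\Pi_0S\}
\]
has dimension at least $c_0H^{-d}-1-\frac d2n_\partial$.

Let $v\in V$ and $\calC\eps_h(v)=\Pi_0\sigma$ with $\sigma\in S$. Then
$\|\dev\Pi_0\sigma\|^2\le2\mu\calA_0(v,v)$ for every $\lambda\ge0$, and
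\eqref{eq:cons} gives
\[
\calA_0(v,v)=\calD(\sigma,v)\lesssim\frac hH\|\dev\Pi_0\sigma\|\,|\jump{v}|_*
\lesssim\frac hH\,\calA_0(v,v)^{1/2}\calA(v,v)^{1/2}.
\]
It remains to take $H=Cht^{-1/2}$ with $C$ large enough.
\end{proof}

For a set $\calF$ of faces, let $\calA_\calF$ be obtained from $\calA$ by keeping
the term $\alpha_1\beta_1h_E^{-1}\|\jump{v}\|_{0,E}^2$ only for $E\in\calF$. In
particular $\calA_\emptyset=\calA_0$.

\begin{theorem}\label{thm:lower}
Let $d=2,3$. On every shape regular mesh and for every set $\calF$ of faces,
\[
\sup_{0\ne v\in\VDG}\frac{\calA(v,v)}{\calA_\calF(v,v)}
\gtrsim h^{-2}(n_\partial+|\calF|)^{-2/d}.
\]
In particular, on every quasi-uniform mesh, $\kappa_h\gtrsim h^{-2/d}$ and
$K_h\gtrsim h^{-1/d}$.
\end{theorem}

\begin{proof}
Define $t$ by $c\,t^{d/2}h^{-d}=d\,n_\partial+d^2|\calF|+1$. The vanishing of the
jump on one face amounts to at most $d^2$ linear conditions. If $t\le t_0$, the
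subspace in Lemma~\ref{le:soft} therefore contains $v\ne0$ without jumps on
$\calF$, and the supremum is at least $1/t$. If $t>t_0$, the bound follows from
$\calA\ge\calA_\calF$. For the last assertion take $\calF=\emptyset$ and use
Lemma~\ref{le:chain}.
\end{proof}

\begin{remark}\label{rem:per}
Periodic meshes are much worse, because of the mechanisms found in \cite{GH}.
Suppose that, on a fixed ball in $\Omega$, the mesh $\Th$ is a fixed periodic mesh
scaled by $h$. Periodic Crouzeix--Raviart fields and periodic piecewise constant
symmetric tensors form spaces of equal dimension, and periodic strains have mean
zero. So the strain has a kernel of dimension at least $d(d+1)/2>d$, which contains
a nonconstant field $v$. Multiply the face values of $hv(x/h)$ by a smooth cutoff
function. The result has a broken gradient of order one and a strain of order at
most $h$. Hence $K_h\gtrsim h^{-1}$, with a constant depending on the pattern and
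the ball.
\end{remark}

\section{Macroelements with prescribed constraints}\label{sec:macro}

In this section $d=2$, and $[x,y,z]=(y-x)\times(z-x)$. Let $P$ be a polygon with
vertices $a_1,\dots,a_m$ in counterclockwise order, with indices taken modulo $m$.
Straight angles are allowed. A triangulation of $P$ is always required to have
exactly the $a_i$ as its boundary vertices. We call $P$ \emph{star-shaped} about
$o$ if the triangles $(o,a_i,a_{i+1})$ are positively oriented and triangulate $P$.

We identify $U=(\R^2)^m$ with the continuous piecewise linear fields on
$\partial P$. The flux is
\[
\Phi_P(u)=\int_{\partial P}u\cdot n=\tfrac12\sum_iu_i\times(a_{i+1}-a_{i-1}).
\]
Let $\Aff_P\subset U$ be the five-dimensional space of traces of divergence free
affine fields. A subspace $W\subset U$ is \emph{admissible} if
\[
\Aff_P\subset W\subset\ker\Phi_P,\qquad\dim W=m+2 .
\]
The admissible spaces form the Grassmannian of $(m-3)$-planes in the space
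$X_P=\ker\Phi_P/\Aff_P$, which has dimension $2m-6$.

A triangulation \emph{realizes} $W$ if the trace maps its divergence free
continuous piecewise linear fields bijectively onto $W$. By Euler's formula, twice
the number of vertices exceeds the number of triangles by $m+2$. Therefore
\emph{on a triangulation that realizes an admissible space, the divergence is onto
the piecewise constants}.

We write $F_{xyz}(u)$ for the derivative of $[x,y,z]$ when the three points move
with the velocities given by $u$. For a nondegenerate triangle this is $[x,y,z]$
times the divergence of the affine interpolant. The starting point is the case
$m=4$, proved in \S\ref{ap:quad}.

\begin{lemma}\label{le:quad}
If a quadrilateral is the union of two triangles with a common edge, then each of
its admissible spaces is realizable.
\end{lemma}

\subsection{Moving one vertex}
Let $P$ be star-shaped about $o$, and put $p=a_{i-1}$, $a=a_i$, $q=a_{i+1}$. Let
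$f_i=F_{paq}$, and let $v_i\in U$ have $i$-th entry $q-p$ and all other entries
zero. Then $\Phi_P(v_i)=f_i(v_i)=0$, and $f_i$ vanishes on $\Aff_P$. We write
$v\otimes f$ for the map $u\mapsto f(u)v$.

A \emph{move} is a triple $(i,a',t)$, with $a'\in\R^2$ and $t\in\R$, such that
\begin{equation}\label{eq:move}
[p,a,a'],\ [a',a,q],\ [o,p,a'],\ [o,a',q]>0,\qquad [p,a,q]\ne0,\quad[p,a',q]\ne0 .
\end{equation}
Replacing $a$ by $a'$ gives a polygon $P'$, again star-shaped about $o$, and $P$
is the union of $P'$ and the quadrilateral $Q=(p,a,q,a')$. The \emph{transfer map}
$R:U\to U$ of the move changes only the $i$-th entry:
\begin{equation}\label{eq:R}
(Ru)_i=L(a')+f_i(u)\Big(\frac{a-a'}{[p,a,q]}+t(q-p)\Big),
\end{equation}
where $L$ is the affine interpolant of $u$ at $p,a,q$. Let $f_i'=F_{pa'q}$. Since
$(a-a')\times(q-p)=[p,a,q]-[p,a',q]$, we have $f_i'(Ru)=f_i(u)$. Hence
\begin{equation}\label{eq:Rprop}
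\Phi_{P'}\circ R=\Phi_P,\qquad R\Aff_P=\Aff_{P'},\qquad
R(t+s)=(I+s\,v_i\otimes f_i')R(t).
\end{equation}
The map $R$ is invertible. Indeed, if $Ru=0$, then $u$ is supported at $a$ and
$f_i(u)=0$. So $0=L(a')=u_i[p,a',q]/[p,a,q]$.

A \emph{chain} is a finite sequence of moves, and its transfer map is the product
of theirs. The conditions \eqref{eq:move} are open. The same list of triples is
therefore a chain for all nearby starting polygons, and its end polygon and
transfer map depend smoothly on the starting polygon.

\begin{lemma}\label{le:pull}
Let a chain lead from $P$ to $P'$ with transfer map $R$. Then $W$ is admissible
for $P$ if and only if $RW$ is admissible for $P'$. If in addition $RW$ is
realizable on $P'$, then $W$ is realizable on $P$.
\end{lemma}

\begin{proof}
It suffices to consider one move. The first claim follows from \eqref{eq:Rprop}.
So does the fact that the vectors $(u_{i-1},u_i,u_{i+1},(Ru)_i)$ form an admissible
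space for $Q$. Realize this space by Lemma~\ref{le:quad}, and attach the resulting
triangulation of $Q$ to that of $P'$. A divergence free field on the union is
determined by its trace $u$, and it exists exactly when $Ru\in RW$.
\end{proof}

We call $P$ \emph{generic} if it is strictly convex, contains $o$ in its interior,
and
\begin{equation}\label{eq:gen}
\prod_l[a_{l-1},a_l,a_{l+2}]\ne\prod_l[a_{l-1},a_{l+1},a_{l+2}] .
\end{equation}
For $m\ge6$ the two sides are different polynomials: if $a_1,a_2,a_4$ are the only
collinear triple, then only the left side vanishes.

\begin{lemma}\label{le:gen}
If $m\ge6$, every star-shaped polygon is joined to a generic one by a chain.
\end{lemma}

\begin{proof}
Number the vertices so that $[a_m,a_1,a_2]\ne0$. Let $a_i'$ be the point where the
segment $oa_i$ meets a fixed small circle about $o$. Replace $a_1,\dots,a_m$ in
turn by $a_1',\dots,a_m'$. The four sign conditions in \eqref{eq:move} hold at
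each step, and the last polygon is strictly convex with $o$ in its interior. These
properties persist when the $a_i'$ are perturbed. The remaining conditions in
\eqref{eq:move} and \eqref{eq:gen} ask that finitely many nonzero polynomials in
the $a_i'$ do not vanish, and a small perturbation achieves this.
\end{proof}

\subsection{Transfer maps of thin layers}
Let $P$ be generic. Let $\Gamma(P)$ be the set of $g\in GL(U)$ for which there are
chains starting at $P$ whose end polygons tend to $P$ and whose transfer maps tend
to $g$. This set is closed in $GL(U)$.

Finitely many approximating chains can be concatenated, with all errors as small
as we wish. To do so, choose them from the last to the first, and make each one end
so close to its target that the later ones remain valid and accurate. In particular
$\Gamma(P)$ is a semigroup. Thus $\Gamma(P)\cap\Gamma(P)^{-1}$ is a closed subgroup
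of $GL(U)$, and
\[
\Lie(P)=\{B:\ \exp(tB)\in\Gamma(P)\text{ for all }t\in\R\}
\]
is its Lie algebra.

\begin{proposition}\label{prop:SL}
Let $P$ be generic and $m\ge12$. Then $\Gamma(P)$ contains a group $G$ that
preserves $\ker\Phi_P$ and $\Aff_P$ and induces all of $SL(X_P)$.
\end{proposition}

\begin{proof}
Write $\Lie=\Lie(P)$, $B_{kl}=v_k\otimes f_l$ and $c_{lk}=f_l(v_k)$. Then
$c_{lk}=0$ unless $k$ and $l$ are adjacent, and a direct computation gives
\[
c_{l,l+1}=[a_{l-1},a_l,a_{l+2}]\ne0,\qquad
-c_{l+1,l}=[a_{l-1},a_{l+1},a_{l+2}]\ne0 .
\]

\emph{Step 1: $B_{ij}\in\Lie$ whenever $i$ and $j$ are not adjacent.} Let $\xi$
point strictly into the interior angle at $a_i$. As $\epsilon\downarrow0$, the
transfer map of the move $(i,a_i+\epsilon\xi,t)$ tends to
$I+tB_{ii}=\exp(tB_{ii})$. So $B_{ii}\in\Lie$.

Now let $j\ne i$ be not adjacent to $i$. We have
$[B_{kl},B_{rs}]=c_{lr}B_{ks}-c_{sk}B_{rl}$. Taking successive commutators of
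$B_{ii}$ with $B_{i+1,i+1},\dots,B_{jj}$, we obtain
\[
\Big(\prod_{l=i}^{j-1}c_{l,l+1}\Big)B_{ij}
+\Big(\prod_{l=i}^{j-1}(-c_{l+1,l})\Big)B_{ji}\in\Lie .
\]
The complementary arc, from $j$ to $i$, gives the same relation with $i$ and $j$
exchanged. The determinant of the two combinations of $B_{ij}$ and $B_{ji}$ is the
difference of the two sides of \eqref{eq:gen}. Hence $B_{ij}\in\Lie$.

\emph{Step 2: more vectors and functionals.} Put $J_i=\{i-1,i,i+1,i+2\}$. Let
$Y_i$ be the space of vectors in $\ker\Phi_P$ supported in $\{i,i+1\}$. Let $Y_i'$
be the space of functionals that vanish on $\Aff_P$ and depend only on the entries
in $J_i$. Both have dimension three. We claim that
\begin{equation}\label{eq:step2}
y\otimes f_l\in\Lie,\qquad v_l\otimes g\in\Lie
\qquad(y\in Y_i,\ g\in Y_i',\ l\notin J_i).
\end{equation}
For $y=v_i,v_{i+1}$ and $g=f_i,f_{i+1}$ this is Step~1. We need one more $y$ and
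one more $g$.

Let $\xi$ point strictly into the angle at $a_{i+1}$ and not be parallel to
$a_{i+1}-a_{i-1}$. The move $(i+1,a_{i+1}+\epsilon\xi,0)$ has a transfer map
$R_\epsilon=I+O(\epsilon)$. It leads to a polygon $P_\epsilon$ that is generic for
small $\epsilon$, and whose objects we mark by a superscript $\epsilon$. By Taylor
expansion and \eqref{eq:Rprop},
\[
R_\epsilon^{-1}v_i^\epsilon=v_i+\epsilon y+O(\epsilon^2)\in Y_i,\qquad
f_i^\epsilon\circ R_\epsilon=f_i+\epsilon g+O(\epsilon^2)\in Y_i' .
\]
The $i$-th entry of $y$ is $\xi$, so $y\notin\operatorname{span}(v_i,v_{i+1})$. Let
$x\in U$ have the single nonzero entry $e=a_{i+1}-a_i$, at the vertex $i-1$. Then
$f_i(x)=f_{i+1}(x)=0$ and $g(x)=-e\times\xi\ne0$. So
$g\notin\operatorname{span}(f_i,f_{i+1})$.

For $l\notin J_i$ we have $f_l^\epsilon\circ R_\epsilon=f_l$ and
$R_\epsilon^{-1}v_l^\epsilon=v_l$. Moreover $f_l$ vanishes on $Y_i$, and $Y_i'$
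annihilates $v_l$. Therefore
\begin{align*}
(I+tB_{il}^\epsilon)R_\epsilon(I-tB_{il})
&=R_\epsilon\big(I+t(R_\epsilon^{-1}v_i^\epsilon-v_i)\otimes f_l\big),\\
(I+tB_{li}^\epsilon)R_\epsilon(I-tB_{li})
&=R_\epsilon\big(I+t\,v_l\otimes(f_i^\epsilon\circ R_\epsilon-f_i)\big).
\end{align*}
Apply Step~1 at $P$ and at $P_\epsilon$, and concatenate. For fixed $\epsilon$ and
$t$, this shows that the left sides are limits of transfer maps of chains from $P$
whose end polygons tend to $P_\epsilon$. Take $t=s/\epsilon$ and let
$\epsilon\downarrow0$. We find that $I+s\,y\otimes f_l$ and $I+s\,v_l\otimes g$
belong to $\Gamma(P)$ for all real $s$. This proves \eqref{eq:step2}.

\emph{Step 3: conclusion.} Put $Z_l=B_{l+1,l}/c_{l,l+1}$. Let $y\in Y_i$ and
$g\in Y_j'$. There is an $l$ with $l\notin J_i$ and $l+1\notin J_j$, and for every
such $l$,
\begin{equation}\label{eq:step3}
y\otimes g-g(y)Z_l=c_{l,l+1}^{-1}\,[y\otimes f_l,\ v_{l+1}\otimes g]\in\Lie .
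\end{equation}
The choice $y=v_{k+1}$, $g=f_k$, $i=j=k$ shows that $Z_k-Z_l\in\Lie$ if $k$ and
$l$ have cyclic distance at least three. As $m\ge12$, any two indices are this far
from a common third one. So we may replace $Z_l$ by $Z_1$ in \eqref{eq:step3}.

The spaces $Y_i$ span $\ker\Phi_P$, because the entries of a vector with zero flux
can be removed one after another. The spaces $Y_j'$ span the annihilator of
$\Aff_P$, because a vector that is affine and divergence free on every four
consecutive vertices lies in $\Aff_P$. By bilinearity, $y\otimes g\in\Lie$ whenever
$y\in\ker\Phi_P$, $g$ vanishes on $\Aff_P$, and $g(y)=0$. Let $G$ be generated by
the corresponding maps $I+y\otimes g$. They induce all transvections of $X_P$, and
these generate $SL(X_P)$.
\end{proof}

\subsection{Exact realization}
We can now pass from approximate to exact constraints.

\begin{theorem}\label{thm:univ}
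Let $P$ be a star-shaped polygon with $m\ge12$ vertices. Then every admissible
space is realized by a triangulation of $P$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{le:pull} and~\ref{le:gen} we may assume that $P$ is generic. The
pairs $(\widetilde P,\widetilde W)$, with $\widetilde P$ near $P$ and
$\widetilde W$ admissible for $\widetilde P$, form a smooth bundle of
Grassmannians. We first find an open set of realizable pairs that meets the fiber
over $P$.

The map $B_{11}$ induces a nonzero element of the simple Lie algebra
$\mathfrak{sl}(X_P)$. So there are $g_1,\dots,g_r\in G$ such that the maps
$g_j^{-1}B_{11}g_j$ induce a spanning set of $\mathfrak{sl}(X_P)$. Concatenate
chains that approximate
\[
g_1,\ I,\ g_2g_1^{-1},\ I,\ \dots,\ g_rg_{r-1}^{-1},\ I,
\]
where the $j$-th identity is approximated by a single move of the first vertex
with parameter $t_j=0$. Let $S_j$ be the transfer map up to and including this
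move, and let $B^{(j)}$ be the map $v_1\otimes f_1$ of the polygon reached by it.
The maps $S_j^{-1}B^{(j)}S_j$ preserve $\ker\Phi_P$ and vanish on $\Aff_P$. They
can be made arbitrarily close to $g_j^{-1}B_{11}g_j$, so we may assume that they
too induce a spanning set of $\mathfrak{sl}(X_P)$.

Now let $t=(t_1,\dots,t_r)$ vary, and let $R(t)$ be the transfer map of the whole
chain. Its end polygon $P'$ does not depend on $t$, and we may assume that it is
strictly convex. The triangulation of $P'$ by the diagonals from one vertex
realizes an admissible space $W_0(P')$, which depends smoothly on $P'$. By
Lemma~\ref{le:pull}, $W(t)=R(t)^{-1}W_0(P')$ is realizable on $P$. By
\eqref{eq:Rprop}, varying only $t_j$ gives
\[
W(t)=(I-t_jS_j^{-1}B^{(j)}S_j)\,W(0).
\]
The action of $SL(X_P)$ on the Grassmannian is transitive, so $t\mapsto W(t)$ is a
submersion at $t=0$. The same chain can be started at any $\widetilde P$ near $P$.
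By the implicit function theorem, all admissible pairs near $(P,W(0))$ are
realizable.

Finally, let $W$ be any admissible space for $P$. Choose $g\in G$ with $gW=W(0)$.
A chain that approximates $g$ well enough takes $(P,W)$ to an admissible pair in
the neighborhood just found. By Lemma~\ref{le:pull}, $W$ is realizable.
\end{proof}

\section{Optimal meshes in two dimensions}\label{sec:mesh}

We first design a system of constraints that can be solved stably. We then use
Theorem~\ref{thm:univ} to turn it into a mesh.

\subsection{The system of constraints}\label{sec:system}
Fix a triangulation $\mathcal T_0$ of $\Omega$ and an integer $\ell\ge3$. It is
convenient to work on the dilated domain $\Omega_\ell=\ell^2\Omega$; the constants
$M_h$ and $K_h$ are invariant under dilation. All constants below are independent
of $\ell$.

\noindent{\bf Blocks and cells.} Divide each dilated triangle of $\mathcal T_0$
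uniformly into $\ell^2$ triangles, called \emph{blocks}. Divide each block
uniformly into $\ell^2$ triangles. The latter form a mesh $\calM$ of unit size with
finitely many shapes up to translation, and the blocks have diameter
$\simeq\ell$. An edge or vertex of $\calM$ is \emph{inner} if it does not lie in
the boundary of a block.

Orient each edge $e=[z,z']$. Let $T^+$ and $T^-$ be the triangles on its left and
right, where they exist. Let $m_e$ be its midpoint, and $\nu_e$ the normal of
length $|e|$ that points to the right. Replace each inner edge by the two segments
that join its endpoints to $m_e+\eta\nu_e$, and leave the other edges straight.
Then divide each half of each edge into $k$ equal parts. Here $k\ge3$ will be fixed
in Lemma~\ref{le:hall}. Each $T\in\calM$ becomes a \emph{cell} $P_T$ with $m=6k$
vertices. For a fixed small $\eta>0$, the cells are star-shaped and tile
$\Omega_\ell$.

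\noindent{\bf Coordinates on an edge.} Let $u$ be a continuous piecewise linear
field on the union of the cell boundaries. Its restriction to one edge has $4k+2$
degrees of freedom. Call a functional of this restriction \emph{null} if it
vanishes on divergence free affine fields. One nonzero null functional is
\[
b_e=(\text{flux of $u$ through the modified edge, to the right})
-\tfrac12\nu_e\cdot(u(z)+u(z')).
\]
An affine field is determined by its trace on a bent edge. So for inner $e$ there
is a functional $\omega_e$ that equals $\rot u$ on divergence free affine fields.
The values $u(z)$, $u(z')$, together with $\omega_e$ if $e$ is inner, are
coordinates on the traces of such fields. We complete them to coordinates on the
whole edge by adding a basis of the null functionals that includes $b_e$. These
choices are made once for each type of edge up to translation.

Among the null coordinates other than $b_e$ we select one, called $s_e$. We select
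another, called $\varphi_{z,e}$, for each inner endpoint $z$ of $e$. For endpoints
that are not inner we put $\varphi_{z,e}=0$. Let $r_e\le5$ be the number of the
selected coordinates $b_e,s_e,\omega_e,\varphi_{z,e}$ on $e$. The remaining
$4k-2-r_e$ null coordinates are called \emph{spare}. Finally, define
\[
|u|^2=\sum_{e=[z,z']}\Big(|u(z)-u(z')|^2
+\text{the squares of the other $4k-2$ coordinates on $e$}\Big).
\]
The terms belonging to one cell give a norm on its boundary data modulo constants.

\noindent{\bf The constraints.} We associate with $u$ a field $w=(w_1,w_2)$ on
$\calM$, of the type used in \cite{KS}. The component $w_1$ is a scalar
Crouzeix--Raviart function without boundary conditions, $w_2$ is continuous and
piecewise linear, and
\begin{equation}\label{eq:w}
w_1(m_e)=\tfrac12(u_1(z)+u_1(z'))+s_e,\qquad w_2(z)=u_2(z).
\end{equation}
If $u$ agrees on $\partial P_T$ with a divergence free affine field, then $w|_T$ is
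that field. We now list functionals of $u$ and assign each to a triangle.
\begin{enumerate}
\item[(a)] For each $T$, the flux $\Phi_{P_T}$, assigned to $T$.
\item[(b)] For each edge $e$, the functional $b_e-\nu_{e,1}s_e$, assigned to an
adjacent triangle.
\item[(c)] For each vertex $z$, the functional $u_1(z)-w_1|_{T(z)}(z)$, where
$T(z)$ is a chosen triangle at $z$. It is assigned to $T(z)$.
\item[(d)] For each inner edge $e=[z,z']$, the two functionals
\[
\omega_e-\rot w|_{T^+},\qquad \rot w|_{T^-}-\omega_e+\varphi_{z,e}-\varphi_{z',e},
\]
assigned to $T^+$ and $T^-$ respectively.
\item[(e)] For each inner vertex $z$, with edges $e_1,\dots,e_{\deg z}$ in cyclic
order, the functionals $\varphi_{z,e_{j+1}}-\varphi_{z,e_j}$ for $1\le j<\deg z$.
Each is assigned to the triangle between its two edges.
\end{enumerate}
A functional assigned to $T$ depends only on $u|_{\partial P_T}$ and vanishes on
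$\Aff_{P_T}$. Theorem~\ref{thm:univ} requires exactly $m-2$ functionals in each
cell. The next lemma, proved in \S\ref{ap:hall}, provides the missing ones. It is
the step that dictates the size of the blocks.

\begin{lemma}\label{le:hall}
There is a $k$, independent of $\ell$, for which some of the spare coordinates can
be assigned to triangles adjacent to their edges, each to one triangle, so that
every triangle receives exactly $6k-2$ functionals in total.
\end{lemma}

Fix this $k$. Let $\Lambda u$ be the vector of all assigned functionals, and let
$\Lambda_Tu$ be the part assigned to $T$.

\begin{proposition}\label{prop:solve}
For every vector $y$ there is a $u$ with $\Lambda u=y$ and $|u|\lesssim\ell\,|y|$,
where $|y|$ is the Euclidean norm.
\end{proposition}

\begin{proof}
Give the assigned spare coordinates their prescribed values and set the others to
zero. Put $\varphi_z=\varphi_{z,e_1}$ at inner vertices and $\varphi_z=0$ at the
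others. The equations (e) determine each $\varphi_{z,e}$ as $\varphi_z$ plus a
bounded number of entries of $y$.

\emph{Step 1: the rotation.} Write $\theta_T$ for the value that $\rot w|_T$ is to
take. The first equation in (d) determines $\omega_e$ from $\theta_{T^+}$. The sum
of the two equations is
\begin{equation}\label{eq:hodge}
(\theta_{T^-}-\theta_{T^+})+(\varphi_z-\varphi_{z'})=\widetilde y_e
\qquad\text{for inner }e=[z,z'],
\end{equation}
with $|\widetilde y|\lesssim|y|$. This system decouples over the blocks. On a
block, the two brackets define orthogonal vectors indexed by the inner edges. The
reason is that $\varphi$ vanishes on the boundary of the block and its differences
sum to zero around each triangle.

Suppose the block has $n_2$ triangles, $n_1$ inner edges and $n_0$ inner vertices.
The two brackets range over spaces of dimensions $n_2-1$ and $n_0$, and
$n_2-1+n_0=n_1$ by Euler's formula. So \eqref{eq:hodge} has a solution with
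$\theta$ of mean zero on the block, and each bracket is bounded in norm by the
right side. We apply Friedrichs' inequality to the piecewise linear function
$\varphi$. To $\theta$ we apply the Poincar\'e inequality for piecewise constants
of mean zero \cite{Brenner}, which on a block reads
$\sum\theta_T^2\lesssim\ell^2\sum(\theta_{T^-}-\theta_{T^+})^2$. Summing over the
blocks gives
\[
\sum_T\theta_T^2+\sum_z\varphi_z^2\lesssim\ell^2|y|^2 .
\]

\emph{Step 2: the field $w$.} By \eqref{eq:w} and the definition of $b_e$,
\[
\Phi_{P_T}(u)=\int_T\dv w+\sum_{e\subset\partial T}\pm(b_e-\nu_{e,1}s_e).
\]
Given (b), the equations (a) therefore say that $\dv_hw=\delta$ for a known
piecewise constant $\delta$ with $\|\delta\|\lesssim|y|$. So we need
\[
\nabla_hw_1+\curl w_2=(\dv_hw,-\rot_hw)=(\delta,-\theta).
\]
Let $\nabla_hw_1$ be the orthogonal projection of $(\delta,-\theta)$ onto the
broken gradients of Crouzeix--Raviart functions. The remainder has continuous
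normal components and zero normal trace. Its extension by zero is divergence free
in the plane, so it is the curl of a continuous piecewise linear $w_2$. By
orthogonality, $\|\nabla_hw\|\lesssim\ell|y|$.

\emph{Step 3: the remaining coordinates.} Put $u_2(z)=w_2(z)$. Define $u_1(z)$ by
(c), then $s_e$ by \eqref{eq:w}, and then $b_e$ by (b). Now $\Lambda u=y$. The
function $w_1$ is continuous at midpoints. Hence, if $z$ is an endpoint of $e$,
the difference $u_1(z)-w_1(m_e)$ is bounded by the entry of $y$ in (c) and the
gradients of $w_1$ on the triangles at $z$. This controls $s_e$, $b_e$ and
$u_1(z)-u_1(z')$, and the estimate follows.
\end{proof}

\subsection{Stability analysis}
We are ready for the main result.

\begin{theorem}\label{thm:main}
Let $\Omega\subset\R^2$ be a bounded connected Lipschitz polygon. There is a shape
regular, quasi-uniform family of conforming triangulations of $\Omega$, with
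$h\simeq\ell^{-2}$ for $\ell=3,4,\dots$, such that for all $\lambda\ge0$
\[
\kappa_h\simeq h^{-1},\qquad K_h\simeq h^{-1/2},\qquad M_h\simeq h^{-1/2}.
\]
The family does not depend on $\lambda$. No quasi-uniform family has a smaller
order of growth for any of the three constants.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:solve}, $\Lambda$ is onto. So the $m-2$ functionals in
$\Lambda_T$ are linearly independent. They include the flux and vanish on
$\Aff_{P_T}$, so $W_T=\ker\Lambda_T$ is admissible for $P_T$. By
Theorem~\ref{thm:univ}, some triangulation of $P_T$ realizes $W_T$.

Up to translation, the pairs $(P_T,\Lambda_T)$ belong to a finite list that does
not depend on $\ell$. We fix one triangulation for each pair that occurs. These
fit together into a conforming mesh of $\Omega_\ell$. As only finitely many
patterns are used, the meshes are shape regular and quasi-uniform, and the local
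estimates below are uniform.

Let $g$ be piecewise constant on this mesh. On each cell the divergence is onto.
So there is a continuous piecewise linear $u_T$ on $P_T$ with $\dv u_T=g$ and
$\|u_T\|_{1,P_T}\lesssim\|g\|_{0,P_T}$. Put $y_T=\Lambda_Tu_T$, so that
$|y|\lesssim\|g\|$, and let $u$ be given by Proposition~\ref{prop:solve}.

On $\partial P_T$ we have $u-u_T\in W_T$. This trace has a unique divergence free
piecewise linear extension $v_T$ to $P_T$. Constants extend to constants, so
$\|\nabla v_T\|_{0,P_T}$ is bounded by the norm of $u-u_T$ modulo constants. The
fields $u_T+v_T$ have the common trace $u$. They therefore form a continuous
piecewise linear field with divergence $g$, whose gradient has norm
\[
\lesssim|u|+\|g\|\lesssim\ell\|g\| .
\]
Scaling back to $\Omega$ gives $h\simeq\ell^{-2}$ and $M_h\lesssim h^{-1/2}$.
Finally, Theorem~\ref{thm:lower} and Lemma~\ref{le:chain} give
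$h^{-1}\lesssim\kappa_h\lesssim K_h^2\le1+2M_h^2$ on every quasi-uniform mesh.
\end{proof}

\subsection{Convergence analysis}
If $K_h<\infty$, the {\bf IP-0} method has a unique solution $u_h\in\VDG$, defined
by $\calA_0(u_h,v)=(\bm f,v)$ for all $v\in\VDG$. By orthogonality,
$u_h=u_h^{\rm CR}+z_h$, where $u_h^{\rm CR}$ is the unstabilized Crouzeix--Raviart
solution and $z_h\in\calZ$ satisfies $\calA_0(z_h,z_h)=(\bm f,z_h)$. From
\eqref{eq:coer} and \eqref{eq:scal} we get
\begin{equation}\label{eq:z}
h^{-1}\|z_h\|+\|\nabla_hz_h\|\lesssim\beta_0^{-1}h\|\bm f\| .
\end{equation}
On a convex polygon, the solution of \eqref{eq:pde} satisfies
$\|u\|_2+\lambda\|\dv u\|_1\lesssim\|\bm f\|$; see \cite{BS}.

\begin{theorem}\label{thm:conv}
Let $\Omega$ be a convex polygon. On the meshes of Theorem~\ref{thm:main}, for all
$\bm f\in[L^2(\Omega)]^2$ and uniformly in $\lambda\ge0$,
\[
\|\calC^{1/2}\eps_h(u-u_h)\|\lesssim h^{1/2}\|\bm f\|,\qquad
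\|u-u_h\|\lesssim h\|\bm f\| .
\]
The same estimates hold for $u_h^{\rm CR}$.
\end{theorem}

\begin{proof}
By \eqref{eq:z} it suffices to treat $u_h^{\rm CR}$. Let $\sigma=\calC\eps(u)$, and
let $I_h$ be the Crouzeix--Raviart interpolant. Then
$\calC\eps_h(I_hu)=\Pi_0\sigma$. So the error $u-I_hu$ is $O(h\|\bm f\|)$ in energy
and $O(h^2\|\bm f\|)$ in $L^2$. The remaining error $e=I_hu-u_h^{\rm CR}$ satisfies
$\calA_0(e,v)=\calD(\sigma,v)$ for $v\in\VCR$. Taking $v=e$ and using
\eqref{eq:scal} and \eqref{eq:cons}, we obtain
\[
\|\calC^{1/2}\eps_h(e)\|\lesssim hK_h\|\bm f\|,\qquad
|\jump{e}|_*\lesssim hK_h^2\|\bm f\| .
\]
Let $\widehat u$ solve \eqref{eq:pde} with load $e$, and let
$\tau=\calC\eps(\widehat u)$. Then
$|\jump{I_h\widehat u}|_*=|\jump{I_h\widehat u-\widehat u}|_*\lesssim h\|e\|$, and
\[
\|e\|^2=(\tau,\eps_h(e))-\calD(\tau,e)=\calD(\sigma,I_h\widehat u)-\calD(\tau,e)
\lesssim h^2K_h^2\|\bm f\|\,\|e\| .
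\]
Since $K_h\lesssim h^{-1/2}$, both estimates follow.
\end{proof}

For $d=2$, the next result shows that no quasi-uniform family gives a better energy
estimate for all loads and all materials.

\begin{proposition}\label{prop:rate}
Let $d=2,3$ and $0\le\lambda_1<\lambda_2$. There are $c,h_0>0$, depending also on
$\lambda_1,\lambda_2$, with the following property. On every quasi-uniform mesh
with $h\le h_0$ and $K_h<\infty$ there is a smooth load $\bm f\ne0$ such that
\[
\|\eps_h(u-u_h)\|\ge c\,h^{(d-1)/d}\|\bm f\|
\]
for at least one of the values $\lambda=\lambda_1,\lambda_2$.
\end{proposition}

\begin{proof}
In this proof the constants may depend on $\lambda_1,\lambda_2$. Choose
$H\simeq h^{(d-1)/d}$ so that $\Omega$ contains more than $\frac d2n_\partial$
disjoint cubes of side $H$. Let $\psi$ range over the span of rescaled copies of
$\psi_0$, one in each cube, and put $\bm f=-\nabla\Delta\psi$. For
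$\lambda=\lambda_i$ the exact solution is $\nabla\psi/(2\mu+\lambda_i)$, and its
stress is
\[
\sigma^i=\Delta\psi\,I+\frac{2\mu}{2\mu+\lambda_i}(\nabla^2\psi-\Delta\psi\,I).
\]
By scaling, $\|\sigma^1-\sigma^2\|\simeq H\|\bm f\|$.

Let $\sigma_h^i\in\Sigma_h$ be the stresses of the two Crouzeix--Raviart solutions.
They balance the same load, so $\sigma_h^1-\sigma_h^2$ is orthogonal to
$\eps_h(\VCR)$. Since $K_h<\infty$, this orthogonal complement has dimension
$\frac d2n_\partial$ by \eqref{eq:count}. Hence $\sigma_h^1=\sigma_h^2$ for some
$\psi\ne0$. For this $\psi$,
\[
\|\sigma^1-\sigma_h^1\|+\|\sigma^2-\sigma_h^2\|\gtrsim H\|\bm f\| .
\]
By \eqref{eq:z}, the components in $\calZ$ contribute only $O(h\|\bm f\|)$, and
$h/H\to0$ as $h\to0$.
\end{proof}

\appendix
\section{Auxiliary results}

\subsection{Proof of Lemma~\ref{le:quad}}\label{ap:quad}
For a quadrilateral $Q$ the space $X_Q$ has dimension two, and the admissible
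spaces correspond to its lines.

\emph{The strictly convex case.} Let $Q$ have vertices $p_1,\dots,p_4$, and write
$F_{123}$ for $F_{p_1p_2p_3}$, and so on. The functionals $F_{123}$ and $F_{234}$
are coordinates on $X_Q$. Indeed, suppose that both vanish on $u\in\ker\Phi_Q$.
Modulo $\Aff_Q$ we may assume $u_1=u_2=u_3=0$. Then $u_4$ is parallel to both
$p_3-p_1$ and $p_3-p_2$, so $u_4=0$.

Join an interior point $c$ to the four vertices. We have the identity
\[
[c,p_1,p_3]\,[c,p_2,p_4]=[c,p_1,p_2]\,[c,p_3,p_4]-[c,p_2,p_3]\,[c,p_4,p_1].
\]
A divergence free field leaves the four areas on the right stationary. Also
$[c,p_1,p_3]=[c,p_1,p_2]+[c,p_2,p_3]-[p_1,p_2,p_3]$, and similarly for
$[c,p_2,p_4]$. Differentiating, we see that the trace of such a field satisfies
\[
\Phi_Q=0,\qquad [c,p_2,p_4]\,F_{123}+[c,p_1,p_3]\,F_{234}=0 .
\]
As $c$ goes around the intersection of the diagonals, the second equation describes
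every line in $X_Q$. The divergence free fields form a space of dimension at least
$10-4=6$. They are determined by their traces, since the gradients of the hat
function at $c$ span $\R^2$. So every admissible space is realized.

\emph{The general case.} Let $Q$ be the union of $T_1=(p,a,a')$ and
$T_2=(a',a,q)$, and let $L_1$, $L_2$ be the affine interpolants of $u$ on them.
Then $L_2-L_1=\chi\,\zeta$, where $\chi$ is the barycentric coordinate of $q$ in
$T_2$ and $\zeta=u(q)-L_1(q)$. The map $u\mapsto\zeta$ identifies $X_Q$ with
$\R^2$. On $\ker\Phi_Q$ we have $\dv L_2=\gamma\,\nabla\chi\cdot\zeta$, where
$\gamma=|T_1|/|Q|$.

Choose $b$ in the interior of $T_2$, so close to the midpoint of $aa'$ that
$Q'=(p,a,b,a')$ is strictly convex. Divide $Q$ into $Q'$ and the triangles
$(a,q,b)$ and $(b,q,a')$. A piecewise linear field is divergence free on these two
triangles if and only if
\[
u(b)=L_2(b)-(\dv L_2)(b-q).
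\]
In that case $\Phi_{Q'}(u)=\Phi_Q(u)$. If this flux is zero, the vector
$\zeta'=u(b)-L_1(b)$ that represents $u$ in $X_{Q'}$ is
\[
\zeta'=\chi(b)\,\zeta-\gamma(\nabla\chi\cdot\zeta)(b-q).
\]
The map $\zeta\mapsto\zeta'$ has determinant
$\chi(b)\big(\chi(b)+\gamma(1-\chi(b))\big)>0$. To realize a line in $X_Q$, it
therefore suffices to realize its image in $X_{Q'}$, which is possible by the
convex case.\qed

\subsection{Proof of Lemma~\ref{le:hall}}\label{ap:hall}
Let $N_T\le13$ be the number of functionals (a)--(e) assigned to $T$. This number
and the numbers $r_e$ do not depend on $k$, and neither do the constants in this
proof. The triangle $T$ needs $6k-2-N_T\ge0$ spare coordinates.

Let $S$ be a set of triangles of $\calM$. Let $\mathcal E(S)$ be the set of their
edges, and $\partial S$ the set of edges that belong to exactly one of them. Then
$2|\mathcal E(S)|=3|S|+|\partial S|$. By Hall's marriage theorem it suffices to
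show, for all $S$, that
$\sum_{T\in S}(6k-2-N_T)\le\sum_{e\in\mathcal E(S)}(4k-2-r_e)$. This is equivalent
to
\begin{equation}\label{eq:hall}
D(S):=|S|+\sum_{e\in\mathcal E(S)}r_e-\sum_{T\in S}N_T\le(2k-1)|\partial S| .
\end{equation}

Let $n_1$ and $n_0$ count the edges and vertices of the triangles in $S$. Let
$n_1^\circ$ and $n_0^\circ$ count the inner ones, and let $\Delta$ be the sum of
the degrees of these inner vertices. If such an edge or vertex does not touch
$\partial S$, then all its adjacent triangles are in $S$. As the degrees are
bounded,
\begin{align*}
\sum_{e\in\mathcal E(S)}r_e&=2n_1+n_1^\circ+\Delta+O(|\partial S|),\\
\sum_{T\in S}N_T&=|S|+n_1+n_0+2n_1^\circ+(\Delta-n_0^\circ)+O(|\partial S|).
\end{align*}
Hence $D(S)=(n_1-n_1^\circ)-(n_0-n_0^\circ)+O(|\partial S|)$.

The two brackets count edges and vertices on the boundaries of blocks. Every such
edge joins two such vertices. Every such vertex lies on exactly two such edges,
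unless it is a corner of a block. Therefore $D(S)\le C(n_*+|\partial S|)$, where
$n_*$ is the number of block corners among the vertices of $S$.

The discs of radius $c\ell$ about the block corners are disjoint for a fixed small
$c$. Among the discs about our $n_*$ corners, at most $C|\partial S|$ meet
$\partial S$. The others are covered by $S$, so their number is at most
$C\ell^{-2}\operatorname{area}(S)$. Every horizontal line that meets $S$ meets
$\partial S$, and so
\[
\operatorname{area}(S)\le\operatorname{diam}(\Omega_\ell)\,
\operatorname{length}(\partial S)\le C\ell^2|\partial S| .
\]
Thus $D(S)\le C|\partial S|$ with $C$ independent of $\ell$ and $k$, and
\eqref{eq:hall} holds once $k$ is large enough.\qed

\end{document}
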